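\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\as}{\mathrel{{:}\!{\cdot}}}
\newcommand{\Jus}{\mathit{Jus}}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\ensuremath{\mathsf{2EXPTIME}}}

\title{The Complexity of Analogical Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An analogical proportion is a statement `$a$ is to $b$ what $c$ is to $d$'. Anti\'c gave such statements a meaning in every algebra by means of maximal sets of common rewrite rules. He named algorithms as the main practical task left open, pointing to finite algebras, finitely representable infinite structures, and words. We prove matching upper and lower bounds in each of these three settings. Our main result is that deciding whether four binary words are in proportion in the free semigroup is $\Pi^p_3$-complete, even if the first two words consist only of zeros. For finite algebras, both deciding a proportion and deciding whether an analogical equation has a solution are \EE-complete, already for a single binary operation. For automatic algebras the relation is $\Pi^0_2$, and it is $\Pi^0_2$-complete in a fixed unary one. On the positive side, admitting the empty word changes the picture: in a finitely generated free monoid without constants, proportions can be decided in quasi-polynomial time.
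\end{abstract}

\maketitle

\section{Introduction}

Many tasks in learning and language processing come down to completing or checking an analogical proportion $a:b::c:d$, and words are among the objects for which this has been studied most \citep{Lepage03,Stroppa06,Miclet08}. \citet{Antic22} proposed a definition which applies to all algebras at once. One collects the rewrite rules which transform both $a$ into $b$ and $c$ into $d$, and one requires that no other choice of $d$ yields a strictly larger collection. This paper determines how hard it is to check that requirement. The following example shows where the difficulty lies.

\begin{example}\label{exa:intro}
Consider non-empty binary words under concatenation. Which word is obtained from $0110$ as $0$ is obtained from $00$? Up to renaming, three rules transform $00$ into $0$:
\[
z_1z_2\to z_1,\qquad z_1z_2\to z_2,\qquad z_1z_1\to z_1.
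\]
The first transforms $0110$ into any of $0,01,011$, the second transforms it into any of $0,10,110$, and the third does not apply. The answer is $0$, the only word supported by both applicable rules. Neither rule determines this answer on its own, and the two rules reach it by cutting $0110$ in different places. The candidate $01$ is rejected because \emph{there is} a better word such that \emph{for every} rule supporting $01$ \emph{there is} a way of applying that rule which produces the better word.
\end{example}

We show that none of these three quantifiers can be removed, unless the polynomial hierarchy collapses.

In his discussion of future work, \citet{Antic22} singles out the computation of solutions to analogical equations as the main practical task. He suggests beginning with small finite algebras and then moving to finitely representable infinite structures, with algorithms for words as one of the goals. Later work gave algorithms for finite algebras and for trees, and studied word proportions and fragments of the framework \citep{AnticII}. We know of no previous lower bound. Our results are the following.

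\begin{enumerate}
\item In the free semigroup on any fixed alphabet with at least two letters, the proportion relation is $\Pi^p_3$-complete, with or without constants (Theorem~\ref{thm:words}). The input consists of just four words.
\item In the free monoid on any fixed alphabet, without constants, it is decidable in time $N^{O(\log N)}$ (Theorem~\ref{thm:monoid}).
\item For finite algebras given by their tables, deciding $a:b::c:d$ and deciding the solvability of $a:b::c:x$ are \EE-complete, with or without constants (Theorem~\ref{thm:finite}). In particular, no exponential-time algorithm exists for either problem.
\item In every automatic algebra the relation is $\Pi^0_2$, and in one with four unary operations it is $\Pi^0_2$-complete (Theorem~\ref{thm:automatic}).
\end{enumerate}

The usual way to establish a proportion is to exhibit a small characteristic set of justifications, that is, a few rules which together leave only one candidate. Our construction shows unconditionally that for words the smallest such set can be exponentially large (Corollary~\ref{cor:char}).

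The main obstacle in (1) is that a reduction cannot choose the rules. It supplies four words, and the definition then ranges over all rules fitting them and over all competing words. We control the rules with a Forcing Lemma, which shows that they all cut our words in essentially the same way. We control the competitors with a Matching Lemma, which shows that the intended left-hand side can be applied to $c$ in only two kinds of ways: one reproduces $d$, and the other encodes a truth assignment.

\section{Preliminaries}

\subsection{Analogical Proportions}

The notions in this subsection are due to \citet{Antic22}. Let $\fA$ and $\fB$ be algebras of the same language, with universes $A$ and $B$. We write $h(s)$ for the value of a term $s$ under an assignment $h$. A \emph{rule} is a pair of terms $s\to t$ such that all variables of $t$ occur in $s$. It \emph{justifies} $a\to b$ in $\fA$ iff $h(s)=a$ and $h(t)=b$ for some assignment $h$, called a \emph{witness}. The set of these rules is $\Jus_\fA(a,b)$. For $a,b\in A$ and $c,d\in B$ we put
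\[
J(a,b,c,d):=\Jus_\fA(a,b)\cap\Jus_\fB(c,d).
\]
A rule is \emph{trivial} iff it belongs to all of these sets. When $a,b,c$ are understood, we say that $d'\in B$ \emph{beats} $d$ iff $J(a,b,c,d)\subsetneq J(a,b,c,d')$.

\begin{definition}\label{def:prop}
The \emph{arrow proportion} $a\to b\as c\to d$ holds in $(\fA,\fB)$ iff
\begin{enumerate}
\item[(i)] all rules in $\Jus_\fA(a,b)\cup\Jus_\fB(c,d)$ are trivial, or
\item[(ii)] $J(a,b,c,d)$ contains a non-trivial rule and no element of $B$ beats $d$.
\end{enumerate}
The \emph{analogical proportion} $a:b::c:d$ holds in $(\fA,\fB)$ iff
\[
a\to b\as c\to d,\qquad b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a
\]
all hold, the first two in $(\fA,\fB)$ and the last two in $(\fB,\fA)$. In that case $d$ is a \emph{solution} of the \emph{analogical equation} $a:b::c:x$.
\end{definition}

All our lower bounds have $\fA=\fB$, and we then drop the subscripts.

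A subset of $J(a,b,c,d)$ is \emph{characteristic} for $a\to b\as c\to d$ iff it is contained in $\Jus_\fB(c,d')$ for no $d'\neq d$. If $|B|\geq2$, such a set contains a non-trivial rule and excludes every competitor, so the arrow proportion holds. In particular, a single rule $s\to t\in J(a,b,c,d)$ suffices whenever $h(s)=c$ implies $h(t)=d$.

\subsection{Quantified Formulas}

Deciding the truth of $\exists X\,\forall Y\,\exists Z\,\varphi$, with $\varphi$ in 3-CNF, is $\Sigma^p_3$-complete \citep{Stockmeyer76,Wrathall76}. This remains so if $\varphi$ is instead a conjunction of \emph{constraints}
\[
u_1+u_2+u_3=1
\]
on not necessarily distinct variables ranging over $\{0,1\}$. The translation is the usual one for one-in-three satisfiability \citep[cf.][]{Schaefer78} and adds variables only to $Z$. The constraint $o+o+o'=1$ forces $o=0$. Then $u+\bar u+o=1$ defines the negation $\bar u$ of $u$. Finally, a clause $L_1\vee L_2\vee L_3$ is true iff the constraints
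\[
\bar L_1+v_1+v_2=1,\qquad L_2+v_2+v_3=1,\qquad \bar L_3+v_3+v_4=1
\]
can be satisfied by fresh variables $v_1,\dots,v_4$.

\section{Word Proportions}\label{sec:words}

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. We consider the free semigroup $(\Sigma^+,\cdot)$ and its expansion $(\Sigma^+,\cdot,\Sigma^+)$ by constants for all words. Terms may be identified with non-empty words of variables, or of variables and letters in the second case. We refer to both as \emph{symbols}. A \emph{match} of a term $s$ in a word $c$ is an assignment $h$ to the variables of $s$ with $h(s)=c$. A \emph{run} is a maximal block of equal letters.

\begin{theorem}[Word Proportion Theorem]\label{thm:words}
In each of $(\Sigma^+,\cdot)$ and $(\Sigma^+,\cdot,\Sigma^+)$, deciding $a:b::c:d$ is $\Pi^p_3$-complete under polynomial-time many-one reductions. Hardness holds for $a,b\in\{0\}^+$ and $c,d\in\{0,1\}^+$.
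\end{theorem}

\begin{proof}[Proof of the upper bound]
Every rule $s\to t\in\Jus(a,b)$ has $|s|\leq|a|$ and $|t|\leq|b|$. Whether a given rule justifies a given arrow is in $\mathsf{NP}$. There are no trivial rules, since no rule justifies both $0\to0$ and $0\to1$. Thus condition (i) of Definition~\ref{def:prop} is in $\mathsf{coNP}$, and the first half of (ii) is in $\mathsf{NP}$.

Write $J(x)$ for $J(a,b,c,x)$. If $J(d)\neq\emptyset$ and $d'$ beats $d$, then $|d'|\leq|b|\,|c|$. The existence of such a $d'$ is expressed by
\[
\exists d'\,\exists\rho\,\Bigl[\rho\in J(d')\ \wedge\ \rho\notin J(d)\ \wedge\ \forall\rho'\,\bigl(\rho'\notin J(d)\vee\rho'\in J(d')\bigr)\Bigr],
\]
where all quantified objects have polynomial size. This is a $\Sigma^p_3$ condition. Each of the four arrow proportions is therefore in $\Pi^p_3$.
\end{proof}

For the lower bound, let $\Phi=\exists X\,\forall Y\,\exists Z\,\varphi$, where $\varphi$ is a conjunction of constraints over $U:=X\cup Y\cup Z\neq\emptyset$. We construct four words which are in proportion iff $\Phi$ is false. The argument treats both algebras together: the rules we exhibit have no constants, and the rules we analyze are allowed to have them.

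\subsection{The Construction}

We first describe the intended rules and then derive the words from them. A large integer $K$ will be fixed at the end.

\subsubsection*{The left-hand side}
The \emph{middle variables} are $g$ and $u^-,u^0,u^+$, for $u\in U$. We arrange them, together with further variables, in \emph{cells}, each of which has a \emph{slack} $\kappa\in\{0,1\}$:
\begin{itemize}
\item the pair $(\ell,r)$, with slack $0$;
\item the pair $(\ell',r')$, with slack $1$;
\item for every middle variable $v$, a triple $(\lambda_v,v,\rho_v)$, with slack $1$ if $v$ has the form $u^0$ and slack $0$ otherwise.
\end{itemize}
Write the cells one after another to obtain a list $z_1,\dots,z_{n-1}$ of distinct variables. Here $n=8+9|U|\geq17$. With three more variables $z_0$, $z_n$, and $\#$, put
\[
s:=z_0\,\#^K\,z_1\,\#^K\cdots\#^K\,z_n.
\]

\subsubsection*{The right-hand sides}
Each constraint and each variable in $X\cup Y$ contributes one \emph{block}, which has a plain and a primed version:
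\[
\begin{array}{l|l|l}
&\text{plain}&\text{primed}\\\hline
u_1+u_2+u_3=1&\ell\,u_1^0u_2^0u_3^0\,r&\ell'\,u_1^+u_2^+u_3^+\,r'\\
u\in Y&\ell\,u^0u^-\,r&\ell'\,u^+u^0\,r'\\
u\in X&\lambda_g\,u^0\rho_g&\lambda_g\,u^0\rho_g
\end{array}
\]
Number the blocks $1,\dots,k$. Let $\cT$ be the set of all terms
\[
\underbrace{g\,z_0\,g\,z_1\,g\cdots g\,z_n\,g}_{\text{the \emph{head}}}\;B_1\cdots B_k\;g,
\]
where $B_i$ is either version of the $i$-th block. They all have the same length $m$, and $m\geq38$.

\subsubsection*{The code}
To a pair with slack $\kappa$ we associate the word $10^{K+\kappa}1$, and to a triple the word $10^{2K+1+\kappa}1$. If $W_1,\dots,W_\nu$ are the words of the cells in their order, put
\[
W:=1\,0^K\,W_1\,0^K\cdots0^K\,W_\nu\,0^K\,1.
\]
Partition $z_0,\dots,z_n$ into \emph{families}: the sets $\{u^-,u^0,u^+\}$ for $u\in U$, the sets $\{\ell,\ell'\}$ and $\{r,r'\}$, and singletons. Every family gets a \emph{core}. The core of $g$ is $10^{11}1^4$, the core of $z_n$ is $W$, and the remaining families get the distinct cores $10^{12}1,10^{13}1,\dots$. The \emph{code} of a variable $z$ with core $C$ is
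\[
P(z):=0^i\,C\,0^j,
\]
where the left and right \emph{margins} $i$ and $j$ are given by
\[
\begin{array}{c|ccccc}
z&u^+&u^-&\ell'&r'&\text{all others}\\\hline
(i,j)&(5,3)&(3,5)&(4,3)&(5,4)&(4,4).
\end{array}
\]
The $n+1$ codes are pairwise distinct. We also put $P(\#):=1$.

The two versions of a block have the same value under $P$. Indeed, they have the same cores and the same outer margins. The numbers of zeros between consecutive cores are $8,8,8,8$ in both versions of a constraint block, and $8,7,9$ in both versions of a $Y$-block. Hence $P(t)$ is the same for all $t\in\cT$.

\subsubsection*{The four words}
We define
\[
a:=0^{|s|},\qquad b:=0^m,\qquad c:=P(s),\qquad d:=P(t)\quad(t\in\cT).
\]
The number $D:=|c|-2nK$ does not depend on $K$, and we set $K:=6D$. The words can be computed in polynomial time. By construction,
\begin{equation}\label{equ:intended}
s\to t\in J(a,b,c,d)\quad\text{for all }t\in\cT,
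\end{equation}
with the witnesses $z\mapsto0$ and $P$.

We will use the following features of
\[
c=P(z_0)\,1^K\,P(z_1)\,1^K\cdots1^K\,P(z_n).
\]
Each letter occurs in $c$ at most $nK+D$ times, and $c$ has at most $D$ runs of ones. Its runs of length at least $K$ are the $n$ displayed runs of ones and the runs of zeros inside $W$. Every run of zeros in $c$ has length at most $5$ or at least $11$. Finally, $1^K$ is a factor neither of a code nor of $d$.

\subsection{Matching Lemma}

Call an assignment $h$ \emph{Boolean} iff it has the following form:
\begin{itemize}
\item $h(\#)=0$ and $h(z_n)=10^4$, and $h(z_0)$ is the prefix of $c$ ending with the first letter of $W$;
\item a pair with slack $\kappa$ receives $(10^i,\,0^j1)$, where $i+j=\kappa$;
\item a triple with slack $\kappa$ receives $(10^i,\,0^{1+p},\,0^j1)$, where $i+p+j=\kappa$.
\end{itemize}
The integers $i,j,p\geq0$ are chosen independently for each cell.

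\begin{lemma}[Matching Lemma]\label{lem:match}
The matches of $s$ in $c$ are $P$ and the Boolean assignments.
\end{lemma}

\begin{proof}
These assignments are matches by the definition of $c$ and $W$. Conversely, let $h(s)=c$. If $h(\#)$ contained both letters, then $h(\#)^K$ would meet at least $K>D$ runs of ones, which is impossible. So $h(\#)$ is a power of one letter. Since $\#$ occurs $nK$ times in $s$ and each letter occurs fewer than $2nK$ times in $c$, the word $h(\#)$ is a single letter.

If $h(\#)=1$, the $n$ copies of $\#^K$ are mapped to the $n$ occurrences of $1^K$ in $c$. Hence $h=P$.

If $h(\#)=0$, they are mapped into the runs of zeros inside $W$. Each of the $\nu+1$ runs $0^K$ displayed in the definition of $W$ has room for one copy. The run inside the word of a pair has room for one copy, and that of a triple for two. The total is one more than the number of variables in cells, which is $n$. Every run therefore holds as many copies as it has room for. This fixes $h(z_0)$ and $h(z_n)$, and it shows that the variables of the $i$-th cell, separated by $0^K$, spell $W_i$. As values are non-empty, $h$ is Boolean.
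\end{proof}

A Boolean assignment $h$ determines a truth assignment $p:U\to\{0,1\}$ through $h(u^0)=0^{1+p(u)}$, and every truth assignment arises in this way. Moreover,
\[
h(g)=h(u^-)=h(u^+)=0,\qquad h(\ell)=h(r)=h(\lambda_g)=h(\rho_g)=1,
\]
and $(h(\ell'),h(r'))$ is $(10,1)$ or $(1,01)$. The blocks thus take the following values:
\begin{equation}\label{equ:values}
\begin{array}{l|l|l}
&\text{plain}&\text{primed}\\\hline
u_1+u_2+u_3=1&1\,0^{3+p(u_1)+p(u_2)+p(u_3)}\,1&1\,0^4\,1\\
u\in Y&1\,0^{2+p(u)}\,1&1\,0^{3+p(u)}\,1\\
u\in X&1\,0^{1+p(u)}\,1&1\,0^{1+p(u)}\,1.
\end{array}
\end{equation}
The head has one and the same value $H$ under all Boolean assignments. This is because the variables of a cell, separated by $g$, spell $10^{1+\kappa}1$ for a pair and $10^{3+\kappa}1$ for a triple. The word $H$ contains $h(z_0)$ and therefore $1^K$, so
\begin{equation}\label{equ:notd}
h(t)\neq d\quad\text{for all Boolean $h$ and all $t\in\cT$.}
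\end{equation}

\subsection{Forcing Lemma}

We now show that an arbitrary common justification differs from those in \eqref{equ:intended} only in how it cuts the runs $1^K$.

\begin{lemma}[Forcing Lemma]\label{lem:force}
Let $\sigma\to\tau\in J(a,b,c,d)$, and let $f$ be a witness for $c\to d$. After a renaming of variables, we have $\tau\in\cT$ and
\[
\sigma=z_0\,\sigma_1\,z_1\cdots\sigma_n\,z_n,
\]
where $f(z_i)=P(z_i)$ and each $\sigma_i$ is a word of variables with $f(\sigma_i)=1^K$.
\end{lemma}

\begin{proof}
Since the rule justifies $a\to b$, we have $|\tau|\leq m$, and the only letter that can occur in the rule is $0$. Every variable of $\tau$ occurs in $\sigma$. Hence the $f$-value of every symbol of $\tau$ is a factor of $c$.

\emph{Step 1: the cuts in $d$.} Let $C_1,\dots,C_m$ be the sequence of cores common to all members of $\cT$. Then
\[
d=0^4\,C_1\,0^{j_1}\,C_2\cdots0^{j_{m-1}}\,C_m\,0^4,\qquad 6\leq j_i\leq10.
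\]
Cores begin and end with $1$, and $10^{j_i}1$ is not a factor of $c$. The factorization of $d$ given by $\tau$ must therefore have a cut between $C_i$ and $C_{i+1}$ for every $i$. It has at most $m-1$ cuts, so there are no others. Thus $\tau=\tau_1\cdots\tau_m$ with $f(\tau_i)\in0^*C_i0^*$. In particular, each $\tau_i$ is a variable.

\emph{Step 2: all codes are values of variables.} The core of $g$ occurs only once in $c$, so at most one variable of $\sigma$ has a value containing it. All $\tau_i$ for which $C_i$ is the core of $g$ are therefore the same variable. These include $\tau_1$ and $\tau_m$. The value of this variable thus has four zeros on each side of the core, and it equals $P(g)$. In the head, every $z_i$ stands between two copies of $g$. It follows that each of $P(z_0),\dots,P(z_n)$ is the value of a variable of $\tau$, and hence of a variable of $\sigma$.

\emph{Step 3: the shape of $\sigma$.} These $n+1$ variables are distinct. Choose one occurrence of each in $\sigma$. We obtain $n+1$ disjoint factors of $c$ which together contain as many zeros as $c$ does, so they cover all zeros of $c$. Each of them begins and ends with $0$ and avoids $1^K$. It therefore lies inside one of the $n+1$ segments into which the runs $1^K$ divide $c$. Every segment contains a zero, so every segment contains exactly one of the factors. That factor covers the first and the last letter of the segment, which are zeros, and so it is the whole segment. This gives the stated form of $\sigma$. No $\sigma_i$ contains a letter, because the letter $1$ does not occur in the rule.

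\emph{Step 4: the shape of $\tau$.} Every $f(\tau_i)$ contains a zero. Hence $\tau_i$ is one of $z_0,\dots,z_n$, and it belongs to the family with core $C_i$. Step 2 has identified the head and the final $g$. Inside a block, the right margin of $\tau_i$ and the number $j_i$ determine the left margin of $\tau_{i+1}$. A member of $\{u^-,u^0,u^+\}$ or of $\{r,r'\}$ is determined by its left margin. Each block of $\tau$ is consequently determined by its first variable. This is $\lambda_g$ for an $X$-block, and it is $\ell$ or $\ell'$ for the other blocks. So every block is plain or primed, and $\tau\in\cT$.
\end{proof}

For each rule in $J(a,b,c,d)$ we fix a witness $f$ and call the resulting member of $\cT$ the \emph{type} of the rule.

\subsection{The First Arrow Proportion}

The three blocks of quantifiers of $\Phi$ will correspond to competitors, types, and matches. For $\alpha:X\to\{0,1\}$ put
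\[
d_\alpha:=H\,(10^{\delta_1}1)\cdots(10^{\delta_k}1)\,0,
\]
where $\delta_i$ is $4$ for a constraint block, $3$ for a $Y$-block, and $1+\alpha(u)$ for the block of $u\in X$. Note that $d_\alpha\neq d$, since $H$ contains $1^K$. For $t\in\cT$ define $\beta_t:Y\to\{0,1\}$ by letting $\beta_t(u)=1$ iff the block of $u$ is plain in $t$.

\begin{lemma}\label{lem:transfer}
Suppose that $\varphi(\alpha,\beta_t,Z)$ is satisfiable. Then $h(t)=d_\alpha$ for some Boolean $h$, and every rule of type $t$ in $J(a,b,c,d)$ justifies $c\to d_\alpha$.
\end{lemma}

\begin{proof}
Take a Boolean $h$ whose truth assignment extends $\alpha$ and $\beta_t$ and satisfies $\varphi$. By \eqref{equ:values}, we have $h(t)=d_\alpha$. Now let $\sigma\to t$ and $f$ be as in the Forcing Lemma. Put $f'(z_i):=h(z_i)$. Every other variable of $\sigma$ has an $f$-value $1^j$, and we give it the $f'$-value $0^j$. Then $f'(\sigma_i)=0^K$ for all $i$. Hence $f'(\sigma)=h(s)=c$ and $f'(t)=d_\alpha$.
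\end{proof}

\begin{lemma}\label{lem:first}
If $\Phi$ is true, then $a\to b\as c\to d$ fails. If $\Phi$ is false, then it holds, with the characteristic set $\{s\to t\mid t\in\cT\}$.
\end{lemma}

\begin{proof}
Let $\Phi$ be true, and let $\alpha$ be a successful choice for $X$. Lemma~\ref{lem:transfer} applies to every type, so $J(a,b,c,d)\subseteq J(a,b,c,d_\alpha)$. To see that the inclusion is strict, take any $t\in\cT$ and identify the variables $\ell$ and $r$ in $s\to t$. The new rule still justifies $a\to b$. It justifies $c\to d_\alpha$, because Boolean assignments agree on $\ell$ and $r$. A witness for $c\to d$ would give a match $h$ of $s$ in $c$ with $h(\ell)=h(r)$ and $h(t)=d$. Since $P(\ell)\neq P(r)$, this match would be Boolean by the Matching Lemma, contradicting \eqref{equ:notd}. So $d_\alpha$ beats $d$. Condition (i) of Definition~\ref{def:prop} fails by \eqref{equ:intended}, and hence the arrow proportion fails.

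For the second assertion, suppose that all rules $s\to t$ with $t\in\cT$ justify $c\to d'$ for some $d'\neq d$. We show that $\Phi$ is true. By the Matching Lemma, for every $t$ there is a Boolean $h_t$ with $h_t(t)=d'$. Hence
\[
d'=H\,(10^{\delta_1}1)\cdots(10^{\delta_k}1)\,0
\]
for uniquely determined numbers $\delta_i$, and $10^{\delta_i}1$ is the $h_t$-value of the $i$-th block of $t$ for every $t$. Both versions of each block occur in members of $\cT$. By \eqref{equ:values}, we get $\delta_i=4$ for constraint blocks and $\delta_i\in\{2,3\}\cap\{3,4\}=\{3\}$ for $Y$-blocks. Thus $d'=d_\alpha$ for some $\alpha$.

Given any $\beta:Y\to\{0,1\}$, choose $t$ with $\beta_t=\beta$ in which all constraint blocks are plain. By \eqref{equ:values}, the truth assignment of $h_t$ extends $\alpha$ and $\beta$ and satisfies every constraint. So $\Phi$ is true.
\end{proof}

\subsection{The Remaining Arrow Proportions}

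\begin{lemma}\label{lem:others}
The arrow proportions $c\to d\as a\to b$, $d\to c\as b\to a$, and $b\to a\as d\to c$ hold for every $\Phi$.
\end{lemma}

\begin{proof}
Since $|s|=|a|$, the only match of $s$ in $a$ sends all variables to $0$. Any rule in \eqref{equ:intended} is therefore characteristic for $c\to d\as a\to b$.

For the other two we construct a single rule. Let $f$ send new variables $x,y,\bar x,\bar y$ to $0,1,00,111$, respectively, and put
\[
\pi:=x^4\,y\,x\,\bar x^5\,y\,\bar y\,x^4.
\]
Then $|\pi|=17$ and $f(\pi)=0^4\,1\,0^{11}\,1^4\,0^4=P(g)$. With further new variables, put
\[
\tau:=\pi\,w_1\cdots w_{m-34}\,\pi.
\]
The word $d$ begins and ends with $P(g)$ and has at least $m-2$ letters in between. So $f$ extends to a match of $\tau$ in $d$.

Next we find a word $\sigma$ over $x,y,\bar x,\bar y$ with $f(\sigma)=c$ and $|\sigma|=|a|=nK+n+1$. First spell $c$ letter by letter with $x$ and $y$, which takes $2nK+D$ symbols. Spelling the runs $1^K$ with $\bar y$ instead saves $2nK/3$ symbols. It remains to save $nK/3+D-n-1$ symbols, a number between $0$ and $nK/2$. The word $W$ contains $nK/2$ disjoint factors $00$, so we can do this by replacing the right number of factors $xx$ by $\bar x$.

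The rule $\tau\to\sigma$ belongs to $J(b,a,d,c)$. Since $|\tau|=|b|$, it is characteristic for $d\to c\as b\to a$. To prove that it is characteristic for $b\to a\as d\to c$, let $h(\tau)=d$. We show that $h$ agrees with $f$ on $x,y,\bar x,\bar y$, which gives $h(\sigma)=c$.

The word $h(\pi)$ occurs in $d$ as a prefix and, disjointly, as a suffix. It has at least $17$ letters and so begins with $0^410^{11}1$. The factor $10^{11}1$ occurs in $d$ once in each copy of $P(g)$ and nowhere else. The core of $z_0$ occurs only once in $d$, between the first two copies of $P(g)$. Hence $h(\pi)$ does not contain that core, and as a prefix it contains $10^{11}1$ only once. As a suffix, it therefore starts where the last copy of $P(g)$ starts. We conclude that $h(\pi)=P(g)$.

Now $P(g)$ has $24$ letters, while $\pi$ consists of nine occurrences of $x$ and eight other symbols. This forces $h(x)=0$, and we are left with
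\[
h(y)\,0\,h(\bar x)^5\,h(y)\,h(\bar y)=1\,0^{11}\,1^4.
\]
The word $h(y)$ begins with $1$, so its second occurrence lies in the final run of ones. Its first occurrence then shows $h(y)=1$. Thus $h(\bar x)^5=0^{10}1^i$ with $i\leq2$. As $5$ divides $i$, we obtain $h(\bar x)=00$ and $h(\bar y)=111$.
\end{proof}

By Lemmas~\ref{lem:first} and~\ref{lem:others}, the proportion $a:b::c:d$ holds iff $\Phi$ is false. This completes the proof of Theorem~\ref{thm:words}.

\begin{corollary}\label{cor:char}
For every $j\geq1$ there are binary words of length polynomial in $j$ such that $a:b::c:d$ holds, the arrow proportion $a\to b\as c\to d$ has a characteristic set of justifications, and every such set contains at least $2^j$ rules.
\end{corollary}

\begin{proof}
Take $|X|=|Y|=j$, and let $\exists Z\,\varphi$ express that the bit vectors $X$ and $Y$ differ. Then $\Phi$ is false, so the proportion holds and a characteristic set exists. By Lemma~\ref{lem:transfer}, a rule of type $t$ justifies $c\to d_\alpha$ for all $\alpha\neq\beta_t$. Each rule thus excludes at most one of the $2^j$ words $d_\alpha$, and a characteristic set has to exclude them all.
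\end{proof}

\subsection{The Empty Word}

The Forcing Lemma began with the inequality $|\tau|\leq|b|$, which is lost when variables may be erased. The next theorem shows that this is not an accident of the proof: in the free monoid the problem is not even $\mathsf{NP}$-hard, unless all of $\mathsf{NP}$ is solvable in quasi-polynomial time.

\begin{theorem}\label{thm:monoid}
For every fixed finite alphabet $\Sigma$, the relation $a:b::c:d$ in $(\Sigma^*,\cdot)$ is decidable in time $N^{O(\log N)}$, where $N$ is the length of the input.
\end{theorem}

\begin{proof}
It suffices to decide $a\to b\as c\to d$. The set $\Jus(a,b)$ is non-empty iff every letter of $b$ occurs in $a$. In particular, there are no trivial rules. If $\Jus(a,b)$ and $\Jus(c,d)$ are both empty, the arrow proportion holds, and if exactly one is empty, it fails. Assume that neither is empty.

Take variables $x_\gamma$ and $y_\gamma$ for $\gamma\in\Sigma$, and write $x(w)$ and $y(w)$ for the copies of a word $w$ in these variables. A \emph{shuffle} is a pair $(s,t)$ in which $s$ is an interleaving of $x(a)$ and $y(c)$, and $t$ is an interleaving of $x(b)$ and $y(d)$. All variables of $t$ then occur in $s$. Let $\mathcal H$ be the set of assignments which send each of the $2|\Sigma|$ variables to a possibly empty factor of $c$. We have $|\mathcal H|\leq(|c|+1)^{4|\Sigma|}$. Given a word $d'$, call a shuffle \emph{covered} iff $h(s)=c$ and $h(t)=d'$ for some $h\in\mathcal H$.

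\emph{Claim 1: $J(a,b,c,d)\subseteq J(a,b,c,d')$ iff every shuffle is covered.}
For a shuffle $(s,t)$ and a fresh variable $z$, the rule $sz^{|c|+1}\to tz$ lies in $J(a,b,c,d)$. Any witness for $c\to d'$ must erase $z$, and so it covers the shuffle. Conversely, let a rule have witnesses $e$ for $a\to b$ and $f$ for $c\to d$. Substituting $x(e(z))\,y(f(z))$ for each of its variables $z$ produces a shuffle. Composing this substitution with a covering assignment gives a witness for $c\to d'$.

A \emph{descent} of kind $(\gamma,\delta)$ is an occurrence of the factor $y_\delta x_\gamma$ in $s$ or $t$. Distinct descents do not overlap.

\emph{Claim 2: if some shuffle is uncovered, then so is one with at most $|\Sigma|^2\log_2(|\mathcal H|+1)$ descents.}
Choose an uncovered shuffle minimizing the number of pairs of positions, within $s$ or within $t$, in which a $y$-variable precedes an $x$-variable. Suppose that it has $j$ descents of kind $(\gamma,\delta)$. Reversing any non-empty subset of them gives a covered shuffle, by minimality. If $h$ covers one of these $2^j-1$ shuffles, then $h(y_\delta x_\gamma)\neq h(x_\gamma y_\delta)$, since otherwise $h$ would also cover the original one. These two words have equal length, so $h$ maps the $2^j-1$ shuffles to distinct pairs of words and covers only one of them. Hence $2^j-1\leq|\mathcal H|$, and the claim follows by summing over the kinds.

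A shuffle with $j$ descents consists of $j+2$ pieces, each an $x$-word followed by a $y$-word, and is determined by $2j+4$ lengths. By the two claims, the inclusion $J(a,b,c,d)\subseteq J(a,b,c,d')$ can thus be tested in time $N^{O(\log N)}$ whenever $d'$ has polynomial length.

The proof of Claim 1 also shows that $J(a,b,c,d)\neq\emptyset$. A word $d'$ beating $d$ must equal $h(x(b)y(d))$ for some $h\in\mathcal H$. There are polynomially many such words. They have polynomial length and use only letters of $c$, so the test also applies with $d$ and $d'$ interchanged. Testing both inclusions for each of them decides the arrow proportion.
\end{proof}

\section{Finite Algebras}\label{sec:finite}

In this section the algebras are part of the input. They have a finite language and are given by their operation tables. A \emph{groupoid} is an algebra with one binary operation, which need not be associative. Products without brackets are associated to the left.

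\begin{theorem}[Finite Algebra Theorem]\label{thm:finite}
For finite algebras $\fA$ and $\fB$, the following problems are \EE-complete:
\begin{enumerate}
\item given $a,b,c,d$, decide whether $a:b::c:d$ holds in $(\fA,\fB)$;
\item given $a,b,c$, decide whether $a:b::c:x$ has a solution in $(\fA,\fB)$.
\end{enumerate}
Hardness holds when $\fA=\fB$ is a groupoid, and also when it is a groupoid expanded by constants for all its elements.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Suppose that a rule has witnesses $e$ for $a\to b$ and $f$ for $c\to d$, but does not justify some third arrow of $\fA$ or $\fB$. Replace each variable $z$ by a variable named $(e(z),f(z))$. The resulting rule still justifies the first two arrows. It does not justify the third, since a witness would pull back to the original rule. The same works if only one of the two arrows is prescribed, with the other assignment chosen arbitrarily. Definition~\ref{def:prop} is a Boolean combination of polynomially many statements asserting the existence of such a rule. We may therefore restrict rules to the set of variables $V:=A\times B$.

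The \emph{profile} of a term over $V$ consists of its term functions $A^V\to A$ and $B^V\to B$ and its set of variables. There are at most doubly exponentially many profiles. Those which occur can be computed in doubly exponential time, by closing the profiles of variables and constants under the operations. Whether $s\to t$ is a rule, and which arrows it justifies, can be read off the profiles of $s$ and $t$. This decides (1), and trying all $d$ decides (2).
\end{proof}

\subsection{Robust Terms}

Let $\Gamma$ be a non-empty finite set, let $Q$ be a finite groupoid containing the set $\Gamma\times\{0,1\}$, and let $F\subseteq Q$. Consider terms $\tau$ in variables $z_\gamma$, for $\gamma\in\Gamma$. For a \emph{marking} $\mu:\Gamma\to\{0,1\}$, let $\tau[\mu]$ be the value of $\tau$ under $z_\gamma\mapsto(\gamma,\mu(\gamma))$. Call $\tau$ \emph{robust} iff it is not a variable and $\tau[\mu]\in F$ for all markings $\mu$.

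\begin{lemma}\label{lem:robust}
Given $\Gamma$, $Q$, and $F$, deciding whether a robust term exists is \EE-hard.
\end{lemma}

\begin{proof}
The class \EE{} equals alternating exponential space \citep{Chandra81}. Fix a language in this class. From an input we can construct in polynomial time a number $n\geq2$, in unary, and an alternating one-tape machine which accepts the blank tape iff the input belongs to the language. The machine first writes the input. It has a fixed tape alphabet $\Theta$, at most two successors for each configuration, and it visits at most $2^n$ cells on each branch. We may thus run it on a cyclic tape with addresses modulo $2^n$, starting anywhere.

A \emph{move} consists of a new control state, a symbol to be written, and a direction $\Delta\in\{-1,1\}$. An \emph{instruction} consists of a control state, a scanned symbol, and a list of moves. The list contains one available move for an existential state, all available moves for a universal state, and no move for an accepting state. Rejecting states have no instructions.

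A \emph{candidate} is a finite tree in which every node carries an instruction and an address. A node has one child for each move of its instruction, and that child has the control state named by the move. Let $\Gamma$ consist of the instructions, the bits $0,1$, and letters $\xi_1,\dots,\xi_n$. Writing $\gamma$ for $z_\gamma$, we encode a candidate by
\[
I\cdot u_1\cdot\xi_1\cdots u_n\cdot\xi_n\cdot\tau_1\cdots\tau_j.
\]
Here $I$ is the instruction of the root, $u=\sum_l u_l2^{l-1}$ is its address, and $\tau_1,\dots,\tau_j$ encode its subtrees. A marking $\mu$ selects the tape cell $i:=\sum_l\mu(\xi_l)2^{l-1}$. The marks on the other letters will be ignored. We design $Q$ so that evaluation under $\mu$ checks cell $i$.

Besides $\Gamma\times\{0,1\}$, the groupoid has reading states, summaries, and an absorbing dead element. Every product not described below is dead.

Starting from a marked instruction $I$, successive right multiplications by the marked letters $u_1,\xi_1,\dots,u_n,\xi_n$ pass through \emph{reading states}. Such a state stores $I$, the number of letters read, and the last address bit. For each $o\in\{-1,0,1\}$ it also stores the current carry in the addition $i+o$, and whether the bits of $u$ have agreed with those of $i+o$ so far. Polynomially many states suffice. Reading $\xi_n$ produces the \emph{summary} $(I,0,o,R)$. Here $o$ is the difference $u-i$ modulo $2^n$ if this is $-1$, $0$, or $1$, and $o=\infty$ otherwise. The set $R\subseteq\Theta$ consists of the scanned symbol of $I$ if $o=0$, and $R=\Theta$ otherwise.

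In a general summary $(I,j,o,R)$, the number $j$ counts the children processed. The summary is \emph{complete} iff $j$ is the number of moves of $I$. Suppose that $(I,j,o,R)$ is incomplete, that $(I',j',o',R')$ is complete, and that move $j+1$ of $I$ leads to the control state of $I'$, writes $\theta$, and has direction $\Delta$. We put
\[
(I,j,o,R)\cdot(I',j',o',R'):=(I,j+1,o,R''),\qquad
R'':=\begin{cases}
R\cap R'&\text{if }o\neq0,\\
R&\text{if }o=0,\ o'=\Delta,\ \theta\in R',\\
\emptyset&\text{otherwise.}
\end{cases}
\]

By induction on terms, $\tau[\mu]$ is a complete summary iff $\tau$ encodes a candidate. By induction on the candidate, the last component of that summary is the set of initial contents of cell $i$ for which the following holds. Every node with address $i$ scans the symbol written by its nearest proper ancestor with address $i$, or the initial content if there is no such ancestor, and its children have the addresses prescribed by its moves.

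Let $F$ consist of the complete summaries whose instruction has the initial control state and whose last component contains the blank. Every cell is selected by some marking. So the robust terms are precisely the codes of accepting computation trees on the blank tape. The table of $Q$ can be written down in polynomial time.
\end{proof}

\subsection{From Terms to Proportions}

Given $\Gamma=\{\gamma_1,\dots,\gamma_k\}$, $Q$, and $F$, we construct a groupoid $\fA$. Its universe is the disjoint union of
\[
S:=\Gamma\cup\{T,\ast,p_0,\dots,p_k\},\qquad\text{a copy $\hat S$ of $S$},\qquad Q^+:=Q\cup\{\star,q_0,\dots,q_k\},
\]
and $\{a,b,b',c,d,d',\bot\}$. In $S$, and likewise in $\hat S$, we put
\[
u\cdot v:=T\quad(u,v\in\Gamma\cup\{T\}),\qquad T\cdot\ast:=p_0,\qquad p_{i-1}\cdot\gamma_i:=p_i.
\]
In $Q^+$ we keep the multiplication of $Q$ and put
\[
u\cdot\star:=q_0\quad(u\in Q\setminus F),\qquad q_{i-1}\cdot(\gamma_i,0):=q_{i-1}\cdot(\gamma_i,1):=q_i.
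\]
Write $p:=p_k$ and $q:=q_k$, and let $\hat p$ be the copy of $p$. We further put
\begin{equation}\label{equ:table}
\begin{aligned}
a&=b\cdot b=b\cdot p=p\cdot b=b'\cdot b'=b'\cdot q=T\cdot b',\\
c&=d\cdot d=d\cdot\hat p=d'\cdot d'=d'\cdot q=T\cdot d'.
\end{aligned}
\end{equation}
All remaining products equal $\bot$. Two properties will be used repeatedly. If a product lies in one of $S$, $\hat S$, $Q^+$, then both factors lie in that same set. The elements of $\Gamma$ and the elements $\ast,b,b',d,d'$ are not products.

\begin{lemma}[Range Lemma]\label{lem:range}
A robust term exists iff some constant-free term takes the value $p$ in $\fA$ but never the value $q$.
\end{lemma}

\begin{proof}
For a term $\tau$ in the variables $z_\gamma$ which is not itself a variable, put
\[
s_\tau:=\tau\cdot z_\ast\cdot z_{\gamma_1}\cdots z_{\gamma_k}.
\]
Its value under the \emph{standard assignment} $z_u\mapsto u$ is $p$. An assignment gives it the value $q$ iff it sends $z_\ast$ to $\star$, sends each $z_\gamma$ to some $(\gamma,\mu(\gamma))$, and has $\tau[\mu]\notin F$. Thus $s_\tau$ omits $q$ iff $\tau$ is robust.

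Now let a constant-free term $s$ omit $q$, and let $h(s)=p$. Every variable $z$ of $s$ has $h(z)\in S$, and every element of $S$ is generated by $\Gamma\cup\{\ast\}$. Replace $z$ by a term in the variables $z_\gamma$ and $z_\ast$ whose standard value is $h(z)$. The resulting term still omits $q$, and its standard value is $p$. Following the unique factorizations of $p_k,\dots,p_0$, we see that it has the form $s_\tau$. So $\tau$ is robust.
\end{proof}

The next lemma and Lemma~\ref{lem:robust} complete the proof of Theorem~\ref{thm:finite}.

\begin{lemma}\label{lem:solutions}
Expand $\fA$ by any set of constants. The set of solutions of $a:b::c:x$ is $\{d\}$ if a robust term exists, and it is empty otherwise.
\end{lemma}

\begin{proof}
The rules $z\cdot z\to z\in\Jus(a,b)$ and $z\to z\cdot z\in\Jus(b,a)$ are non-trivial. Hence condition (i) of Definition~\ref{def:prop} never applies below. We begin with an observation. Suppose that $e(\sigma_1\cdot\sigma_2)=a$ and $f(\sigma_1\cdot\sigma_2)=c$. Then
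\begin{equation}\label{equ:var}
f(\sigma_i)\in\{d,d'\}\quad\text{implies that $\sigma_i$ is a variable.}
\end{equation}
Indeed, such a $\sigma_i$ is not a product, and it is not a constant because neither $d$ nor $d'$ is a factor of $a$. If $f(\sigma_i)\notin\{d,d'\}$, then all subterms of $\sigma_i$ have $f$-values in $S\cup\hat S\cup Q^+$.

\emph{Step 1: every solution is $d$ or $d'$.}
If $v$ is a solution, some rule $\tau\to\sigma$ has witnesses $e$ for $b\to a$ and $f$ for $v\to c$. As $a\neq c$, the term $\sigma$ contains a variable, and hence so does $\tau$. Since $b$ is not a product, $\tau$ is a variable, and it is the only variable of the rule. As $a\neq b$, we have $\sigma=\sigma_1\cdot\sigma_2$. By \eqref{equ:table}, some $f(\sigma_i)$ lies in $\{d,d'\}$. Then $\sigma_i=\tau$ by \eqref{equ:var}, and so $v\in\{d,d'\}$.

For $v\in\{d,d'\}$, the right-hand side of a rule in $J(a,b,c,v)$ takes two distinct values which are not products, so it is a variable. The rule therefore has the form
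\[
\sigma_1\cdot\sigma_2\to z,
\]
and $z$ is one of $\sigma_1,\sigma_2$ by the observation. In the remaining steps, $e$ and $f$ denote witnesses for $a\to b$ and $c\to v$.

\emph{Step 2: $d'$ is not a solution.}
For $v=d'$, the pair $(f(\sigma_1),f(\sigma_2))$ is $(d',d')$, $(d',q)$, or $(T,d')$. Changing the value $d'$ to $b'$ in $f$ gives a witness for $a\to b'$. Thus $J(c,d',a,b)\subseteq J(c,d',a,b')$. The rule $(y\cdot y)\cdot z\to z$ belongs to the second set, with $y\mapsto T$. It does not belong to the first, as neither $b$ nor $p$ is a square. Hence $b'$ beats $b$, and $c\to d'\as a\to b$ fails.

\emph{Step 3: if a robust term exists, then $d$ is a solution.}
By the Range Lemma, some constant-free term $s$ takes the value $p$ and omits $q$. It also takes the value $\hat p$. It is not a variable, so it omits $b'$ and $d'$. With a fresh variable $z$, the rules
\[
z\cdot z\to z\qquad\text{and}\qquad z\cdot s\to z
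\]
belong to $J(a,b,c,d)$. The first transforms $c$ only into $d$ or $d'$, and $a$ only into $b$ or $b'$. The second excludes $d'$ and $b'$. Together they are characteristic for $a\to b\as c\to d$ and for $c\to d\as a\to b$. The rule $z\to z\cdot z$ is characteristic for the other two arrow proportions.

\emph{Step 4: if no robust term exists, then $d$ is not a solution.}
For $v=d$, the pair $(f(\sigma_1),f(\sigma_2))$ is $(d,d)$ or $(d,\hat p)$, and $\sigma_1$ is a variable. If $\sigma_2$ is a variable too, sending both to $d'$ gives a witness for $c\to d'$. Otherwise $f(\sigma_2)=\hat p$ and $\sigma_1=z$, so $e(\sigma_2)\in\{b,p\}$. The term $\sigma_2$ is not a variable and takes two distinct values. It is therefore a product, and $e(\sigma_2)=p$. All its subterms have $e$-values in $S$ and $f$-values in $\hat S$, so it contains neither constants nor $z$. By the Range Lemma it takes the value $q$. Together with $z\mapsto d'$, this again gives a witness for $c\to d'$.

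We have shown $J(a,b,c,d)\subseteq J(a,b,c,d')$. The rule $(y_1\cdot y_2)\cdot z\to z$ belongs to the second set, because $p$ and $T$ are products. It does not justify $c\to d$, because $d$ is not a product. So $d'$ beats $d$.
\end{proof}

\section{Automatic Algebras}\label{sec:automatic}

An algebra of finite language is \emph{automatic} iff its universe is a regular language and the graphs of its operations are recognized by finite automata reading their arguments synchronously. First-order formulas with parameters can be evaluated effectively in such an algebra \citep{Khoussainov95,Blumensath04}. These algebras are therefore a natural place to look for algorithms beyond the finite case. Each individual justification can be checked in them, but maximality cannot.

\begin{theorem}\label{thm:automatic}
The analogical proportion relation of every automatic algebra is $\Pi^0_2$. There is an automatic algebra with four unary operations in which it is $\Pi^0_2$-complete.
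\end{theorem}

\begin{proof}
That a given rule justifies a given arrow is a first-order statement, and so is the triviality of a given rule. Both are decidable. Condition (i) of Definition~\ref{def:prop} is thus $\Pi^0_1$, and the first half of (ii) is $\Sigma^0_1$. That $d'$ does not beat $d$ is a disjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ statement. Quantifying over $d'$ gives the upper bound.

Fix a deterministic Turing machine for which
\[
E:=\{n\mid\text{the machine halts on $1^n01^m$ for every $m$}\}
\]
is $\Pi^0_2$-complete. A universal machine will do, since totality is $\Pi^0_2$-complete \citep{Soare87}. The universe of our algebra consists of $a,b,\bar b,\bot$, of elements $c_n,d_n,\bar d_n$ for $n\geq0$, and of all pairs $(n,C)$ with $C$ a configuration. Call $(n,C)$ \emph{initial} iff $C$ is the starting configuration on $1^n01^m$ for some $m$. The operations $f,\pi,\iota,\kappa$ are given by
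\[
\begin{array}{l|cccc}
&f&\pi&\iota&\kappa\\\hline
b&\bar b&a&a&a\\
\bar b&\bar b&a&\bot&\bot\\
d_n&\bar d_n&c_n&c_n&\bot\\
\bar d_n&\bar d_n&c_n&\bot&\bot\\
(n,C)\text{ initial}&(n,C')&c_n&c_n&c_n\\
(n,C)\text{ not initial}&(n,C')&c_n&\bot&\bot.
\end{array}
\]
Here $C'$ is the successor of $C$, and $(n,C')$ is to be read as $\bot$ if $C$ is halting. All unlisted values are $\bot$. Writing $n$ in unary on one track and $C$ on another gives an automatic presentation.

We claim that $a:b::c_n:d_n$ holds iff $n\in E$. The rule $z\to\iota(z)$ is characteristic for $b\to a\as d_n\to c_n$ and for $d_n\to c_n\as b\to a$. The rule $\iota(z)\to z$ is characteristic for $c_n\to d_n\as a\to b$. It remains to examine $a\to b\as c_n\to d_n$.

Since $b$ is not a value of any operation, $\Jus(a,b)$ consists of the non-trivial rules
\[
\iota(z)\to z,\qquad\kappa(z)\to z,\qquad\pi(f^j(z))\to z\quad(j\geq0).
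\]
All of them except $\kappa(z)\to z$ justify $c_n\to d_n$. So an element $v$ beats $d_n$ iff all of them justify $c_n\to v$. This says exactly that $v$ is an initial pair $(n,C)$ from which the machine runs forever. No such $v$ exists iff $n\in E$.
\end{proof}

\section{Related Work}

The framework, including characteristic sets of justifications, is that of \citet{Antic22}. Explicit descriptions of the relation are known for two-element Boolean algebras and for the natural numbers with successor \citep{AnticBool,AnticMono}. The closest work is \citet{AnticII}, which studies word proportions, computes tree proportions by anti-unification, and uses tree automata to compute proportions in finite algebras. Tree automata over a fixed finite set of variables are also used for similarity and for algebraic anti-unification \citep{AnticSim,AnticAU}. We do not claim decidability for finite algebras as new. Our upper bound is a variant of this approach, combined with the device of naming variables by pairs of values, which goes back to \citet{Plotkin70}. Lemmas~\ref{lem:robust} and~\ref{lem:range} also show that inclusion between the sets of generalizations of two elements of a finite groupoid is \EE-hard.

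\subsection{Word Proportions and Patterns}

The word proportions of \citet{Stroppa06} and \citet{Miclet08} ask for a single factorization or alignment of the four words, and can be checked in polynomial time by dynamic programming. Theorem~\ref{thm:words} measures the cost of asking for a maximal set of rules instead.

Terms over a free semigroup are the patterns of \citet{Angluin80}, who proved that matching a pattern to a word is $\mathsf{NP}$-complete. \citet{Ko91} proved that the existence of a pattern consistent with given positive and negative examples is $\Sigma^p_2$-complete, and \citet{Fernau14} study the computation of descriptive patterns. Encoding truth values by the lengths of blocks of zeros is standard in this area. The difference here is that no pattern and no list of examples is given. The patterns and the competing examples must both be forced by four words.

\subsection{Finite Algebras}

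Checking a computation cell by cell with a family of automata is the method of \citet{Kozen77}; see \citet{Seidl94} for tree automata. The \EE-completeness of a problem about terms in finite algebras has a precedent in the theorem of \citet{Kozik09} on membership in finitely generated varieties. Lemma~\ref{lem:robust} belongs to this tradition. The Range Lemma and Lemma~\ref{lem:solutions} supply the passage to ranges of terms and to the four maximality conditions of a proportion.

\section{Future Work}

Theorem~\ref{thm:words} concerns the verification of a proposed solution. Solving an equation adds one more quantifier.

\begin{problem}
Is the solvability of $a:b::c:x$ in a free semigroup $\Sigma^p_4$-complete?
\end{problem}

The proof of Theorem~\ref{thm:monoid} relies on the fact that shuffles differ only by commutations of variables. With constants, rules can also differ in which letters they align.

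\begin{problem}
Are proportions in $(\Sigma^*,\cdot)$ decidable in polynomial time? Does the quasi-polynomial bound extend to $(\Sigma^*,\cdot,\Sigma^*)$?
\end{problem}

Our lower bounds do not cover commutative domains such as the integers greater than $1$ under multiplication, or restricted classes such as finite groups and lattices. Their complexity remains to be determined.

\section{Conclusion}

We have determined the complexity of algebraic analogical proportions in free semigroups, in finite algebras, and in automatic algebras. The problem is complete for $\Pi^p_3$, for \EE, and for $\Pi^0_2$, respectively. Efficient procedures therefore have to restrict the rules or exploit the particular algebra. The free monoid shows that a small change to the algebra, the addition of the empty word, can make a large difference.

\end{document}
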